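# Limits of grid reinforcement for the global synchronization of lossless networks of droop-controlled inverters

Claude

*Autonomous unpublished manuscript*

**Abstract.** Droop-controlled inverters are taking over part of the task of keeping power grids synchronized. Strong lines provide such a grid with a stable fixed point. We ask whether they also remove the desynchronized motion that can coexist with it, as they do for two machines at constant voltage. We consider connected, islanded, lossless networks without shunts, with a common filter time constant and positive no-load voltages, and we multiply all line susceptances by a factor $B$. First, we find the exact threshold for two inverters. A sufficiently large $B$ synchronizes all trajectories, for each common scaling of the active droop gains, if and only if the transmitted power is at most $(\Gamma/2\pi)\sum_j(E^d_j/\chi_j+Q^d_j)$. Here $\chi_j$ are the reactive droop gains, $E_j^d$ and $Q_j^d$ are set points, and $\Gamma\approx2.2$ is a universal constant. Secondly, every network has a load threshold, independent of $B$, above which an open set of trajectories fails to synchronize for every $B$. Last, with three or more inverters, arbitrarily small loads cause this failure if the free-running frequency differences are incommensurate and first the active droop gains and then $B$ are taken large enough.

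## I. Introduction

Wind turbines, solar panels and batteries reach the grid through inverters, whose response to the grid is set by a control law. In droop control, the frequency decreases with the measured active power and the voltage decreases with the measured reactive power. It is therefore important to know which droop gains a network can tolerate.

For small disturbances of lossless networks, this is well understood. Schiffer *et al.* proved boundedness of trajectories and gave conditions for local stability [1]. Böttcher, Rydin Gorjão and Witthaut derived upper bounds for the reactive droop gains and lower bounds for the connectivity [2]. Decentralized criteria [3] and a necessary and sufficient criterion [4] followed. Two observations in Ref. [2] motivate the present work. Raising the reactive droop gain of an inverter can send it onto a limit cycle, and the lost fixed point can be recovered by reinforcing the line. This suggests a question about networks: *does enough reinforcement also remove the desynchronized motion?*

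Results for related models suggest that it should. Two machines at constant voltage form a damped pendulum, whose rotating solution disappears at strong coupling [5, 6]. Almost global synchronization has been established, under suitable conditions, for radial microgrids with constant voltages [7], for a generator on an infinite bus [8], and for oscillator-based inverter control [9]. On the other hand, voltage dynamics are known to affect large-signal stability [10], and reactive power droop can reduce transient stability margins [11]. We are not aware of earlier work that decides the question for the model of Refs. [1, 2].

This article answers it for islanded lossless networks without shunts, with a common filter time constant and positive no-load voltages. In general the answer is no, for every topology. When the phases are misaligned, the droop law lowers the voltages so far that the active power flows stay bounded as the lines grow stronger. The difficulty lies in the moments when the phases nearly align, where the flows have no such bound. We control these moments uniformly in the coupling strength. For two inverters, the voltage control dissipates a universal amount of energy at each of them in the strong-coupling limit, which yields a sharp bound.

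The article is organized as follows. Section II introduces the model. Section III states the result for two inverters and explains its origin. Section IV develops estimates for arbitrary networks, and Sec. V uses them to prove the three theorems. Section VI compares the new bound with the bound for the existence of a fixed point, and Sec. VII concludes.

## II. Modeling a reinforced inverter grid

### A. Inverter and network equations

We consider $N\ge2$ inverters with complex voltages $V_j=E_je^{i\delta_j}$, $E_j>0$. They obey [1, 2]

$$
\begin{aligned}
\dot\delta_j&=\omega_j,\\
\tau\dot\omega_j&=-\omega_j+\omega^d-\kappa_j(P_j^{\rm el}-P_j^d),\\
\tau\dot E_j&=-E_j+E_j^d-\chi_j(Q_j^{\rm el}-Q_j^d),
\end{aligned}\tag{1}
$$

with $\tau,\kappa_j,\chi_j>0$. The network is lossless and has neither shunts nor an infinite bus, so that

$$
\begin{aligned}
P_j^{\rm el}&=B\sum_\ell b_{j\ell}E_jE_\ell\sin(\delta_j-\delta_\ell),\\
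Q_j^{\rm el}&=B\sum_\ell b_{j\ell}\left[E_j^2-E_jE_\ell\cos(\delta_j-\delta_\ell)\right].
\end{aligned}\tag{2}
$$

The weights $b_{j\ell}=b_{\ell j}\ge0$ define a connected graph with Laplacian $L$, and we write $\|V\|_L^2=V^*LV$. Reinforcing the grid means increasing $B>0$. We set

$$
a_j=\frac1{\chi_j},\qquad c_j=\frac{E_j^d}{\chi_j}+Q_j^d,\qquad C=\sum_jc_j,
$$

and assume throughout that the no-load voltages $\chi_jc_j$ are positive.

### B. Relative angles and energy balance

We measure time in units of $\tau$ and write $\tau\kappa_j=k/m_j$ with $\sum_jm_j=1$. Thus $k$ is the common scale of the active droop gains. The relative angles $x_j=\delta_j-\sum_\ell m_\ell\delta_\ell$ lie in $X=\{x:\sum_jm_jx_j=0\}$, which we equip with the inner product $x\cdot y=\sum_jm_jx_jy_j$. The load is described by the vector $p\in X$ with $p_j=P_j^d/m_j-\sum_\ell P_\ell^d$.

With the standard potential [1, 12]

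$$
U(x,E)=\frac B2\|V\|_L^2+\sum_j(a_jE_j-c_j\log E_j),\tag{3}
$$

the equations of motion become

$$
\ddot x+\dot x=k(p-F),\qquad a_j\dot E_j=-E_j\,\partial_{E_j}U,\tag{4}
$$

where $F=\nabla_xU$ has components $P_j^{\rm el}/m_j$. Disconnected inverters would settle at $\dot x=kp$.

The weighted voltage sum $S=\sum_ja_jE_j$ satisfies

$$
\dot S=C-S-B\|V\|_L^2.\tag{5}
$$

Moreover, $\dot E_j>0$ when $E_j$ is close to zero. Hence every trajectory exists for all positive times, and $(\dot x,E)$ stays in a compact set with positive voltages.

We write $v=|\dot x|$, $H=v^2/(2k)+U$ and $\mathcal D=\sum_ja_j\dot E_j^2/E_j$. Then

$$
\dot U=F\cdot\dot x-\mathcal D,\qquad \dot H=p\cdot\dot x-v^2/k-\mathcal D.\tag{6}
$$

### C. Fixed points and slipping trajectories

For any load, Eq. (4) has a stable fixed point once $B$ is large. To see this, put $x=\xi/B$ and $E=\bar E\mathbf 1+\eta/B$ with $\sum_j\eta_j=0$. At $1/B=0$, the fixed point equations read

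$$
\bar E^2(L\xi)_j=m_jp_j,\qquad \bar E(L\eta)_j+a_j\bar E=c_j.
$$

They have a nondegenerate solution with $\bar E=C/\sum_ja_j$, which persists for large $B$. There the Hessian of $U$ in $(\delta,E)$ is $B\,\mathrm{diag}(\bar E^2L,L)+O(1)$, and its value in the direction $(0,\mathbf 1)$ is at least $\sum_jc_j/E_j^2$. It is therefore positive definite apart from the global phase shift, and Eq. (6) gives asymptotic stability.

Our interest is in the remaining trajectories.

**Definition 1.** The grid is *globally synchronizing* if every trajectory of Eq. (4) converges to the set of fixed points. The grid *slips* if $\liminf_{t\to\infty}|x(t)|/t>0$ for a nonempty open set of initial conditions.

## III. Two coupled inverters

We begin with $N=2$, $b_{12}=1$ and $\theta=\delta_1-\delta_2$. Here $|x|=\sqrt{m_1m_2}\,|\theta|$ and $p\cdot x=P\theta$, where $P=m_2P_1^d-m_1P_2^d$ is the power that the line carries at a fixed point.

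The following picture is made rigorous in Sec. V B. Suppose that $B$ is large and $\theta$ rotates. The voltages are then small, but they rise briefly whenever $\theta$ crosses a multiple of $2\pi$. After rescaling, Eq. (5) describes this pulse by the parameter-free equation

$$
\frac{df}{d\xi}=1-\xi^2f^2.\tag{7}
$$

Equation (7) has exactly one solution that is positive on all of $\mathbb R$. Indeed, for such a solution, $\psi=\exp\int d\xi/f$ is positive, increasing and satisfies $\psi''=\xi^2\psi$. It is bounded at $-\infty$, so it is a multiple of the parabolic cylinder function $D_{-1/2}(-\sqrt2\,\xi)$. Conversely, this function gives a positive solution $f=\psi/\psi'$, and its standard asymptotics [13] give $|\xi|f\to1$ as $\xi\to\pm\infty$.

Since $f'^2/f=(\log f-\xi^2f^2/2)'+\xi f^2$, we may define

$$
\Gamma=\int_{-\infty}^\infty\frac{f'^2}{f}\,d\xi=\lim_{R\to\infty}\int_{-R}^R\xi f^2\,d\xi>0.\tag{8}
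$$

Quadrature gives $\Gamma\approx2.2$. The numerical value is not used in any proof.

Each pulse dissipates the energy $\Gamma C$ in the limit $B\to\infty$, whereas each rotation supplies $2\pi|P|$. Comparing the two gives the exact threshold.

**Theorem 1.** *Let $N=2$ and fix $m_j$, $a_j$, $c_j$ and $P$.*

*(a) If $2\pi|P|\le\Gamma C$, then for each $k>0$ the grid is globally synchronizing for all sufficiently large $B$.*

*(b) If $2\pi|P|>\Gamma C$, then for each sufficiently large $k$ the grid slips for all sufficiently large $B$.*

## IV. Large-signal analysis for extended networks

We now allow any $N\ge2$. The in-phase configurations form a lattice $\mathcal Z\subset X$, the image of $2\pi\mathbb Z^N$. Let $\rho$ be the distance from $x$ to $\mathcal Z$, and fix $r_0\le1$ such that lattice points are at least $4r_0$ apart.

Unless stated otherwise, a *constant* depends only on $b_{j\ell}$, $m_j$, $a_j$ and $c_j$. The letter $K$ denotes positive constants that may change from line to line. **They never depend on $B$.**

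### A. The reduced potential

For fixed $x$, the function $U$ is strictly convex and coercive in $E$. We denote its minimizer by $\hat E(x)$, mark quantities evaluated there with a hat, and define

$$
\Psi(x)=U(x,\hat E(x)),\qquad W=U-\Psi\ge0.
$$

The function $\Psi$ is smooth, even and periodic, and $\nabla\Psi=\hat F$. We also need the operator $M=\mathrm{diag}(m_j)^{-1}L$, which is self-adjoint and positive definite on $X$.

**Lemma 1.** *For all $B>0$ and $\rho>0$, the following estimates hold.*

*(a) $\rho^2S^2\le K\|V\|_L^2$ and $|F|\le KBS^2\rho$.*

*(b) $|\Psi-C\log(1+\sqrt B\rho)|\le K$ and $|\nabla\Psi|\le K/\rho$. For $|x|\le r_0$, there is a scalar $0\le\phi(x)\le K/\rho^2$ with $|\nabla\Psi-\phi Mx|\le K$.*

*(c) $\sqrt B\rho S\le K(1+\sqrt W)$, $\ \rho|F-\nabla\Psi|\le K(\sqrt W+W)$, and $\sqrt B\rho W\le K\mathcal D$.*

*Proof.* (a) Choose $j$ with maximal $E_j$ and represent the angle differences in $[-\pi,\pi]$. Then $E_j|\delta_j-\delta_\ell|/\pi\le|V_j-V_\ell|\le K\|V\|_L$ for all $\ell$, because the graph is connected. This gives the first bound. The second follows from $|\sin(\delta_j-\delta_\ell)|\le K\rho$.

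(b) Summing the equations $\hat E_j\partial_{E_j}U=0$ gives $B\|\hat V\|_L^2+\hat S=C$. By (a), $\hat S\le K/(1+\sqrt B\rho)$. This bounds $\Psi$ from below and gives the gradient bound. The trial voltages $E_j=1/(1+\sqrt B\rho)$ bound $\Psi$ from above.

Next, put $\phi=B\hat E_1^2$. Since $|\hat E_j-\hat E_\ell|\le K\|\hat V\|_L\le K/\sqrt B$, we have $|B\hat E_j\hat E_\ell-\phi|\le K/\rho$. Inserting this in Eq. (2) and expanding the sine gives the last claim.

(c) With $q_j=E_j/\hat E_j$, we have

$$
W=\frac B2\|V-\hat V\|_L^2+\sum_jc_j(q_j-1-\log q_j).
$$

Thus $\sqrt B\|V\|_L\le K(1+\sqrt W)$, and (a) gives the first bound.

From $q-1-\log q\ge(\sqrt q-1)^2$ we obtain $|V-\hat V|\le K\hat S(\sqrt W+W)$. Since $P_j^{\rm el}=-B\,\mathrm{Im}\big(V_j\overline{(LV)_j}\big)$,

$$
|F-\hat F|\le KB\left(|V-\hat V|\,\|\hat V\|_L+S\,\|V-\hat V\|_L\right),
$$

which gives the second bound.

Finally, let $G=\sum_j(E_j-\hat E_j)\partial_{E_j}U$. Convexity gives $W\le G$, and explicitly

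$$
G=B\|V-\hat V\|_L^2+\sum_j\frac{c_j(E_j-\hat E_j)^2}{E_j\hat E_j}.
$$

By Eq. (4) and the Cauchy–Schwarz inequality,

$$
G^2\le\mathcal D\sum_j\frac{a_j(E_j-\hat E_j)^2}{E_j}\le K\hat S\,\mathcal D\,G.
$$

Hence $W\le K\hat S\mathcal D$, which is the third bound. ∎

Away from the lattice, the reduced force is thus bounded independently of $B$. Around each lattice point there is a logarithmic well, whose depth diverges with $B$.

### B. Voltage tracking

We next quantify how closely $E$ follows $\hat E(x)$. By Eq. (6), $\dot W=(F-\nabla\Psi)\cdot\dot x-\mathcal D$. Wherever $W>0$, Lemma 1(c) therefore gives

$$
\frac{d}{dt}\sqrt W\le K(1+\sqrt W)\frac v\rho-\frac{\sqrt B\rho}{K}\sqrt W.\tag{9}
$$

For $\rho,v>0$ we define

$$
\zeta=\frac{v}{\sqrt B\rho^2},\qquad u=\frac{\sqrt W}{\zeta},\qquad \varepsilon=\frac{\rho|\ddot x|}{v^2}.
$$

The number $\zeta$ compares the voltage relaxation time with the time $\rho/v$. In the rest of this section, a prime denotes the derivative with respect to $s$, where $ds=v\,dt/\rho$. Such time changes are familiar from collision problems in celestial mechanics [14].

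**Lemma 2.** *There are constants $A\ge1$ and $0<\zeta_0\le1$ such that $u'\le-1/\zeta$ at almost all times with $u\ge A$, $\zeta\le\zeta_0$ and $\varepsilon\le1$.*

*Proof.* We have $|(\log\zeta)'|\le2+\varepsilon\le3$. With the constant $K\ge1$ of Eq. (9), it follows that $\zeta u'\le K+(K+3)\zeta u-u/K$. Take $\zeta_0=1/(2K(K+3))$ and $A=2K(K+1)$. ∎

Whenever $\zeta\le\zeta_0$ and $u$ is bounded by a constant, Lemma 1 yields

$$
S\le\frac K{\sqrt B\rho},\qquad |F-\nabla\Psi|\le\frac{K\zeta}\rho,\qquad |F|\le\frac K\rho.\tag{10}
$$

### C. Passage through a well

The central estimate states that a fast trajectory leaves a well with almost the velocity at which it entered. This holds however deep the well is and however closely the phases align.

**Lemma 3.** *There is a constant $\Lambda$ with the following property. Let $0<r\le r_0/2$. Suppose that at time $t_0$ a trajectory has speed $v_0$ and*

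$$
\rho=r,\quad\dot\rho<0,\quad u\le A,\quad\zeta\le1/\Lambda,\quad v_0^2\ge\Lambda(1+k+k|p|).
$$

*Then it first returns to $\rho=r$ at a time $t_3\le t_0+Kr/v_0$, with $\dot\rho>0$, $u\le A$ and*

$$
|\dot x(t_3)-\dot x(t_0)|\le K\Delta/v_0,\qquad \Delta=k+rv_0+kr|p|.\tag{11}
$$

*During this passage, $v\ge v_0/3$, $S\le KB^{-1/4}$ and $\int v^2dt\le Krv_0$.*

*Proof.* We place the lattice point at the origin, so that $\rho=|x|$. The constants below do not depend on $\Lambda$, which is chosen last. Note that $\Delta/v_0^2\le2/\sqrt\Lambda$.

*Step 1: Geometry.* Let $\gamma=x\cdot\dot x/(\rho v)$. Differentiation gives

$$
(\log\rho)'=\gamma,\qquad|(\log v)'|\le\varepsilon,\qquad\gamma'\ge1-\gamma^2-\varepsilon.\tag{12}
$$

An interval on which $\varepsilon\le1/10$ therefore has at most three consecutive stretches. They have $\gamma\le-1/2$, $|\gamma|\le1/2$ and $\gamma\ge1/2$, respectively, and the middle one has $s$-length below $2$. On the other two, each of $\rho$, $\rho v$, $\rho/v$ and $\zeta$ changes monotonically at an exponential rate of at least $0.4$. Hence

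$$
\int g\,ds\le7\sup g\qquad\text{for }g\in\{\rho,\ \rho v,\ \rho/v,\ \zeta\}.\tag{13}
$$

*Step 2: Outer arcs.* An *outer arc* is a time interval with $0<\rho\le r$ and $\zeta\le\zeta_0$. Define

$$
h=\tfrac12(v^2-v_0^2)+k\left[\Psi-C\log(1+\sqrt Br)\right].
$$

Suppose that an outer arc starts with $u\le A_1$ and $|h|\le A_1\Delta$, for a constant $A_1\ge A$. We claim that, for large $\Lambda$, the whole arc satisfies

$$
u\le A_1,\qquad|h|\le K\Delta,\qquad\varepsilon\le K\Delta/v^2\le1/10.\tag{14}
$$

Assume provisionally that $u\le2A_1$ and $|h|\le v_0^2/4$. Lemma 1(b) gives $v\ge v_0/2\ge1$, and so $\sqrt B\rho=v/(\zeta\rho)\ge1$. Using Lemma 1(b) again,

$$
v_0^2/4+2kC\log(r/\rho)\le v^2\le2v_0^2+2kC\log(r/\rho).\tag{15}
$$

In particular, $\rho v\le2rv_0$. Equations (4) and (10) now give $\rho|\ddot x|\le K\Delta$, which is the bound on $\varepsilon$. Lemma 2 gives $u\le A_1$. Furthermore,

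$$
\dot h=-v^2+kp\cdot\dot x-k(F-\nabla\Psi)\cdot\dot x,
$$

so that $|h'|\le\rho v+k|p|\rho+Kk\zeta$. Equation (13) gives $|h|\le K\Delta$. Both provisional bounds have been improved, and the claim follows by continuity. By Eq. (13), the arc lasts at most $Kr/v_0$.

An outer arc of this kind starts at $t_0$, and Lemma 2 keeps $u\le A$ on it. If it ends at $\rho=r$, then $\gamma>0$ there by Eq. (12), and we go to Step 4. Otherwise it ends at a time $t_1$ with $\zeta=\zeta_0$.

*Step 3: The inner interval.* Let $\rho_1,v_1$ be the values at $t_1$, and put $T=\rho_1/v_1$. Then

$$
\sqrt B\rho_1T=\frac1{\zeta_0},\qquad
\left(\frac{\rho_1}r\right)^3=\frac{\rho_1v_1}{rv_0}\,\frac{\zeta(t_0)}{\zeta_0}\le\frac{2\zeta(t_0)}{\zeta_0}.\tag{16}
$$

Thus $\rho_1/r$ is small for large $\Lambda$. Let $t_2=t_1+5T$. Equation (10) gives $S(t_1)\le KT$, and $\dot S\le C$ extends this bound to $[t_1,t_2]$.

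As long as $|\dot x-\dot x(t_1)|\le v_1/50$, we have $\rho\le7\rho_1$. Lemma 1(a) then gives $|F|\le KBT^2\rho_1\le K/\rho_1$, so that $|\ddot x|\le K\Delta/\rho_1$. By continuity,

$$
|\dot x-\dot x(t_1)|\le K\Delta/v_1<v_1/50\qquad\text{on }[t_1,t_2].\tag{17}
$$

Hence $x(t_2)$ lies within $1.1\rho_1$ of $5T\dot x(t_1)$. At $t_2$ we therefore have

$$
3.9\rho_1\le\rho\le6.1\rho_1,\qquad\gamma\ge1/2,\qquad\zeta_0/40\le\zeta\le\zeta_0/10.
$$

Lemma 1(b) gives $|\Psi(t_2)-\Psi(t_1)|\le K$, and Eq. (6) gives $U(t_2)\le U(t_1)+K$. Consequently $u(t_2)\le K$ and $|h(t_2)|\le K\Delta$.

Step 2 thus applies to a second outer arc starting at $t_2$. On it, $\gamma\ge1/2$ and $\zeta$ decreases, so it ends at $\rho=r$. Its $s$-length is at least $\log(r/(7\rho_1))$. For large $\Lambda$, this is long enough for Lemma 2 to restore $u\le A$.

*Step 4: The outgoing velocity.* The claimed bounds on the duration, on $v$ and on $\int v^2dt$ follow from Eqs. (13), (15) and (17). The bound on $S$ follows from Eqs. (10) and (16), since $\rho\ge B^{-1/4}$ on outer arcs. From $|h(t_3)|\le K\Delta$ we also obtain

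$$
|v(t_3)-v_0|\le K\Delta/v_0.\tag{18}
$$

It remains to control the direction. The well is anisotropic and may bend the trajectory considerably. We show that the bending on the way out undoes the bending on the way in.

Let $\sigma(t_0)=0$. Put $\dot\sigma=-k\phi\,(x\cdot\dot x)/v^2$ on outer arcs and $\dot\sigma=0$ on the inner interval. If $x_\perp$ is the part of $x$ orthogonal to $\dot x$, then on outer arcs

$$
\ddot x-\dot\sigma M\dot x=-\dot x+kp-k(F-\nabla\Psi)-k(\nabla\Psi-\phi Mx)-k\phi Mx_\perp.
$$

By Lemma 1(b) and Eqs. (10) and (13), the norms of the first four terms have time integral at most $K\Delta/v_0$. The last term contributes at most $Kk\int g\,ds$, where $g=|x\wedge\dot x|/(\rho v^2)\le1/v$.

Differentiation gives $|g'+\gamma g|\le3\varepsilon/v$. We integrate this over the stretches with $|\gamma|\ge1/2$, and use the bounded length of the middle stretch. With Eq. (14), this gives

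$$
k\int g\,ds\le\frac{Kk}{v_0}+K\Delta\int\frac{k\,ds}{v^3}\le\frac{K\Delta}{v_0}.
$$

In the last step we used Eq. (15) and

$$
\int_0^\infty k\,(v_0^2/4+2kC\lambda)^{-3/2}\,d\lambda=\frac2{Cv_0}.
$$

Including the inner interval, we conclude that

$$
\int_{t_0}^{t_3}|\ddot x-\dot\sigma M\dot x|\,dt\le K\Delta/v_0.\tag{19}
$$

Along the outer arcs, $\gamma$ changes sign only once, from negative to positive. Thus $\sigma$ first increases and then decreases, and $\sigma\ge\sigma_*=\min\{0,\sigma(t_3)\}$. The operator $e^{-(\sigma-\sigma_*)M}$ is therefore a contraction. Differentiating $e^{-(\sigma-\sigma_*)M}\dot x$ and using Eq. (19) gives

$$
|e^{-\alpha M}w-\tilde w|\le K\Delta/v_0,
$$

where $\alpha=|\sigma(t_3)|$ and $w,\tilde w$ are $\dot x(t_0),\dot x(t_3)$ in some order.

Let $\lambda_2$ and $\lambda_N$ be the smallest and largest eigenvalues of $M$ on $X$. Comparison with Eq. (18) shows that $(1-e^{-\alpha\lambda_2})|w|\le K\Delta/v_0$. Hence

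$$
|w-e^{-\alpha M}w|\le(1-e^{-\alpha\lambda_N})|w|\le\frac{\lambda_N}{\lambda_2}(1-e^{-\alpha\lambda_2})|w|\le\frac{K\Delta}{v_0}.
$$

This proves Eq. (11). ∎

Since $\rho$ is bounded, Lemma 1 allows us to enlarge $\Lambda\ge1/\zeta_0$ such that

$$
W\le4A^2\ \text{ and }\ v^2\ge\Lambda(1+k+k|p|)\quad\Longrightarrow\quad\varepsilon\le1/10.\tag{20}
$$

We call the parts of a trajectory with $\rho\ge r$ its *flights*.

**Corollary 1.** *Let $r\le r_0/2$, $v_-^2\ge\Lambda(1+k+k|p|)$ and $\sqrt Br^2\ge\Lambda v_+$. Consider a trajectory that starts with $\rho\ge r$ and $u\le A$. As long as $v_-\le v\le v_+$ during flights, $u\le A$ holds during flights and Lemma 3 applies to every passage. A flight between two passages has length at least $r_0$.*

*Proof.* During flights, $\zeta\le1/\Lambda$. Equation (20) and Lemma 2 then preserve $u\le A$, and Lemma 3 restores it after a passage. By Eq. (12), a trajectory that touches $\rho=r$ tangentially does not enter the ball. For the same reason, $\gamma$ stays positive after a passage until $\rho=r_0$. The flight thus has length at least $2(r_0-r)\ge r_0$. ∎

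## V. Conditions for slipping and for global synchronization

### A. Large loads in arbitrary networks

**Theorem 2.** *For every connected network with $N\ge2$, there is a constant $p_0$ with the following property. If*

$$
|p|\ge p_0\qquad\text{and}\qquad k|p|\ge p_0,
$$

*then the grid slips for every $B>0$. On an open set of trajectories, $\liminf|x(t)|/t\ge k|p|/2$ and, if $B\ge1$, all voltages remain below $KB^{-1/4}$.*

*Proof.* Put $\bar v=k|p|$ and $\beta=|\dot x-kp|$. Equation (4) gives $\dot\beta\le-\beta+k|F|$. We first choose a small constant $r$ and then a large $p_0$.

*Case 1: $\sqrt Br^2\ge2\Lambda\bar v$.* Start in the nonempty open set where $\rho>r$, $u<A$ and $\beta<\bar v/8$. Apply Corollary 1 with $v_-=\bar v/2$ and $v_+=2\bar v$.

By Eq. (11), a passage raises $\beta$ by at most $K(r+1/|p|)$. We choose $r$ and $p_0$ such that this is at most $r_0/32\le\bar v/8$. During flights,

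$$
\dot\beta\le-\beta+Kk/r\le-\beta+\bar v/16.
$$

A flight between passages lasts at least $r_0/(2\bar v)$. It therefore lowers $\beta$ by $r_0/32$ or ends with $\beta\le\bar v/8$. By induction, $\beta\le\bar v/8$ at the start of every passage and $\beta\le\bar v/4$ during all flights. Corollary 1 thus applies forever.

During flights, $x$ advances in the direction of $p$ at a rate of at least $3\bar v/4$. A passage lasts at most $Kr/\bar v$ and loses at most the distance $2r$. For small $r$, the mean rate is at least $\bar v/2$. The voltage bound follows from Lemma 3 and Eq. (10).

*Case 2: $\sqrt Br^2<2\Lambda\bar v$.* For $Y=\sqrt BS$, Eq. (5) and Lemma 1(a) give

$$
\dot Y\le\sqrt B\,(C-\rho^2Y^2/K),\qquad|F|\le KY^2.
$$

Suppose that $\beta\le\bar v/2$, and divide time into windows of length $r_0/\bar v$. Within one window, $Y$ can rise by at most a constant $Y_1$.

Also, $\rho\ge r_0/8$ for at least half of each window. Indeed, the path comes that close to at most one lattice point, and it advances along $p$ at a rate of at least $\bar v/2$. Hence there is a constant $Y_2$ such that $Y$ has no net increase over a window throughout which $Y\ge Y_2$.

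Start with $Y<Y_2$ and $\beta<\bar v/4$. Then $Y\le Y_1+Y_2$ at the ends of the windows, and $Y\le2Y_1+Y_2$ throughout. Thus $|F|\le K$, and $\dot\beta\le-\beta+\bar v/4$ for large $p_0$. So $\beta\le\bar v/4$ and $S\le K/\sqrt B$ for all times. ∎

The slipping regime can be reached from normal voltages. It suffices to connect free-running inverters while they are out of phase.

**Corollary 2.** *Let $\varrho>0$. After increasing $p_0$ in dependence on $\varrho$, the following holds under the assumptions of Theorem 2 for all sufficiently large $B$. Every trajectory that starts with $\dot x=kp$, $E_j=\chi_jc_j$ and $\rho\ge\varrho$ satisfies $\liminf|x(t)|/t\ge k|p|/2$.*

*Proof.* Take $r\le\varrho/2$ in the previous proof and consider $0\le t\le B^{-1/3}$. For large $B$, we have $\rho>r$ as long as $\beta\le\bar v/8$. Lemma 1(a) and Eq. (5) then give

$$
\int|F|\,dt\le\frac Kr\int B\|V\|_L^2\,dt\le\frac Kr.
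$$

Hence $\beta\le Kk/r<\bar v/8$ on the whole interval.

Initially $W\le KB$. By Eq. (9), $\sqrt W=O(B^{-1/2})$ on the second half of the interval, so $u$ is bounded there independently of $B$. Lemma 2 and Eq. (20) give $\dot u\le-\sqrt Br$ while $u\ge A$. Thus $u\le A$ at the end of the interval, and the argument of Case 1 applies. ∎

### B. The sharp bound for two inverters

We first compute the energy that one passage transfers from the angles to the voltages.

**Lemma 4.** *Let $N=2$ and fix $k$, $p$ and $r$. For any sequence of passages as in Lemma 3 with $B\to\infty$ and bounded $v_0$,*

$$
\int_{t_0}^{t_3}F\cdot\dot x\,dt\longrightarrow\Gamma C.
$$

*Proof.* Since $v>0$, the angle $\theta$ is monotone, say increasing. It crosses zero, so the inner interval occurs. Equations (15) and (16) give $\rho_1\to0$, $v_1\to\infty$ and $BT^2\to\infty$. On both outer arcs $\rho\ge\rho_1$, so $S\le KT$ on the whole passage.

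With $a=a_1+a_2$, define

$$
\theta_*^2=\frac{a\,\dot\theta(t_1)}{\sqrt{BC}},\qquad E_*=\frac{\sqrt{C/B}}{\theta_*},\qquad\xi=\frac\theta{\theta_*},\qquad f_B=\frac S{aE_*}.
$$

By Eq. (16), $\theta_*/\rho_1$ and $E_*/T$ are constants. Fix $R$ so large that the window $|\xi|\le R$ contains the inner interval. In the following, $O(1)$ may depend on $R$.

On the window, Eqs. (14) and (17) give $v^2=v_1^2+O(1)$. Thus $v/v_1\to1$ uniformly, and Eq. (5) becomes

$$
\frac v{v_1}\,C\,\frac{df_B}{d\xi}=C-S-Z-2BE_1E_2(1-\cos\theta),\qquad Z=B(E_1-E_2)^2.\tag{21}
$$

We show that $Z$ is negligible. At $\xi=-R$ we have $U=C\log(1/T)+O(1)$, and Lemma 1(a) gives $\int|F|v\,dt=O(1)$ on the window. By Eqs. (3) and (6),

$$
\frac Z2+\sum_jc_j\log\frac T{E_j}+\int\mathcal D\,dt\le O(1),
$$

where the integral starts at $\xi=-R$. Since $E_j\le KT$, the quantities $Z$, $T/E_j$ and $\int\mathcal D\,dt$ are all $O(1)$. In particular, $(E_1-E_2)/T\to0$ uniformly.

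Because $dt$ is comparable to $T\,d\xi$, the bound on $\int\mathcal D\,dt$ shows that $\dot E_j$ is bounded in $L^2(d\xi)$. The same then holds for $Q_j^{\rm el}=c_j-a_jE_j-a_j\dot E_j$. Therefore

$$
Z=\frac{(Q_1^{\rm el}-Q_2^{\rm el})^2}{B(E_1+E_2)^2}\longrightarrow0\qquad\text{in }L^1(d\xi).
$$

On each window, the functions $f_B$ are bounded above and away from zero, and they are uniformly Lipschitz by Eq. (21). Every locally uniform limit is a positive solution of Eq. (7) on $\mathbb R$, and hence equals $f$. The window thus contributes

$$
\int BE_1E_2\sin\theta\,d\theta\longrightarrow C\int_{-R}^R\xi f^2\,d\xi.
$$

Outside the window, the two contributions of $\nabla\Psi$ cancel because $\Psi$ is even. By Eqs. (10) and (13), the remainder is at most $K\int\zeta\,ds\le K/R^2$ for large $B$. Letting $R\to\infty$ completes the proof. ∎

*Proof of Theorem 1.* By symmetry, we may assume $P\ge0$.

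(a) If $\theta$ is bounded, LaSalle's principle applied to $H-P\theta$ gives convergence to the set of fixed points. Suppose that trajectories with unbounded $\theta$ exist along a sequence $B\to\infty$.

On each of them, $H$ is bounded and $H-P\theta$ does not increase. Thus $\theta$ is unbounded above, after a reflection if $P=0$. By Eq. (6), the energy dissipated before $\theta$ first reaches $(2n+1)\pi$ differs from $2\pi Pn$ by an amount that is bounded in $n$. Modulo $2\pi$, there is therefore a time interval $I$ on which $\theta$ runs from $-\pi$ to $\pi$, stays in $[-\pi,\pi]$, and satisfies

$$
\int_I(v^2/k+\mathcal D)\,dt\le2\pi P+1/B.\tag{22}
$$

We show that $I$ contains a passage to which Lemma 4 applies. Here $O(1)$ may depend on $k$ and $P$, but not on $B$ or $r$.

Consider the part of $I$ before $\theta$ first reaches $-\pi/2$. Equation (22) and Lemma 1(c) give $\int(v^2+\sqrt BW)\,dt=O(1)$ there. By the Cauchy–Schwarz inequality, its duration is bounded below. Hence $v$ and $W$ are $O(1)$ at some instant, at which $H=C\log\sqrt B+O(1)$. Since $H$ varies by only $O(1)$ on $I$, Lemma 1(b) gives

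$$
\frac{v^2}{2k}+W=C\log\frac1\rho+O(1)\qquad\text{on }I,\text{ wherever }\sqrt B\rho\ge1.\tag{23}
$$

Fix $r$ so small that Eq. (23) implies $v^2\ge\Lambda(1+k+k|p|)$ whenever $\rho\le2r$ and $W\le1$. Until $\rho$ first reaches $r$, both $v$ and $W$ are bounded independently of $B$. Reaching $\rho=2r$ therefore takes a time that is bounded below. From then until $\rho=r$, Eq. (9) bounds $\sqrt{BW}$ independently of $B$.

The trajectory thus crosses $r\le\rho\le2r$ monotonically, with $u$ bounded and $\zeta\to0$. The crossing has $s$-length $\log2$. Lemma 2 and Eq. (20) give $u\le A$ at $\rho=r$, so Lemmas 3 and 4 apply.

At the two ends of the passage, $\Psi$ has the same value and $W\to0$. By Eq. (6), the passage has $\int\mathcal D\,dt\to\Gamma C\ge2\pi P$. In addition, $\int v^2dt/k\ge2rv_0/(3k)$, which is bounded away from zero. This contradicts Eq. (22).

(b) Take $r=r_0/2$ and $v_*^2=K_1(1+k+k|p|)$, with a large constant $K_1$. Consider a trajectory that enters a well with $\dot\theta>0$, $u\le A$ and speed $v_0\ge v_*$. We let $B\to\infty$ with $v_0$ in a bounded interval.

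The following flight has bounded length, and $|\ddot x|\le K(v+k+k|p|)$ on it. Together with Eq. (11), this keeps the flight speed in $[v_0/2,2v_0]$ if $K_1$ is large. By Corollary 1, the trajectory enters the next well with $u\le A$ and a speed $\tilde v_0$ in this range.

The work of $F$ during the flight tends to zero, by Eq. (10) and the symmetry of $\Psi$. Lemma 4 gives, uniformly in $v_0$,

$$
\frac{\tilde v_0^2-v_0^2}{2k}=2\pi P-\Gamma C-\frac1k\int v^2dt+o(1),
\qquad \frac{v_0}K\le\int v^2dt\le Kv_0.
$$

Since $v_*=O(\sqrt k)$, we obtain $\tilde v_0>v_0$ for $v_*\le v_0\le2v_*$ when first $k$ and then $B$ are large. With $v^*=\max\{2v_*,2\pi PKk\}$, we likewise obtain $\tilde v_0<v_0$ for $v^*\le v_0\le2v^*$.

The interval $[v_*,2v^*]$ of entry speeds is therefore invariant, and each rotation takes a bounded time. The states shortly before an entry, with $u<A$ and speed in the interior of this interval, contain the required open set. ∎

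### C. Small loads with three or more inverters

Two inverters pass through the in-phase configuration once per rotation. With more inverters, close encounters can be rare, and the positive threshold of Theorem 1 is lost.

**Theorem 3.** *Let $N\ge3$. Suppose that the differences $\kappa_jP_j^d-\kappa_\ell P_\ell^d$ are not all integer multiples of one real number. Equivalently, $p$ is not a real multiple of a vector in $\mathcal Z$. Then there is a number $k_0$, depending on $p$, $b_{j\ell}$, $m_j$, $a_j$ and $c_j$, such that the grid slips whenever $k\ge k_0$ and $B\ge k_0k^2$.*

*Proof.* In this proof, constants may also depend on $p$.

Call a subspace of $X$ *rational* if it is spanned by lattice vectors. For $y\ne0$, let $\Pi_y$ be the orthogonal projection onto the smallest rational subspace containing $y$. If this subspace is a line, let $1/\nu(y)$ be the length of its shortest nonzero lattice vector. Otherwise put $\nu(y)=0$. By assumption, $\nu(y)\to0$ as the direction of $y$ approaches that of $p$.

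Define

$$
\mathcal C=\left\{y:\ \angle(y,p)<\eta,\ \tfrac34|p|<|y|<\tfrac54|p|\right\}.
$$

We choose $\eta>0$ so small that $\cos\eta\ge15/16$ and $K_2\nu\le|p|/8$ on $\overline{\mathcal C}$. Here $K_2$ is the constant in Eq. (24) below, which does not depend on $\eta$. As there are only countably many rational subspaces, we can also require that none of them makes exactly the angle $\eta$ with $p$.

Fix a small $r_1>0$, and start with $\rho>r_1$, $u<A$ and $\dot x/k$ in a small ball around $p$ whose closure lies in $\mathcal C$. We claim that $\dot x/k\in\mathcal C$ during all flights of radius $r_1$. Slipping then follows as in Case 1 of Theorem 2. Suppose that the claim fails along a sequence with $k\to\infty$ and $B/k^2\to\infty$.

*Step 1: A limiting velocity.* Let $y_k=\dot x/k$ during flights, and hold $y_k$ constant during passages. Until $y_k$ leaves $\mathcal C$, Corollary 1 applies with $v_-=k|p|/2$ and $v_+=2k|p|$. Passages are at least $1/(Kk)$ apart, and each changes $y_k$ by at most $K/k$. Hence

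$$
|y_k(t)-y_k(t')|\le K(|t-t'|+1/k).
$$

Shift the first exit time to $t=0$. A subsequence converges uniformly on some interval $[-t_*,0]$ to a Lipschitz curve $y$ in $\overline{\mathcal C}$, with $y(0)\in\partial\mathcal C$.

A passage lasts at most $K/k$, and within it we may apply Corollary 1 with any smaller fixed radius. Thus $\dot x/k-y\to0$ uniformly at the times with $\rho\ge r$, for every fixed $r>0$.

*Step 2: Averaging.* We show that, wherever $y$ is differentiable,

$$
|\Pi_y(\dot y+y-p)|\le K_2\,\nu(y).\tag{24}
$$

Rescaling the voltages in Eq. (3) by $\sqrt B$ gives a minimization problem that depends smoothly on $B^{-1/2}$. For $\rho>0$, it remains strictly convex and coercive at $B^{-1/2}=0$, by Lemma 1(a). By the implicit function theorem, $\Psi-C\log\sqrt B$ converges in $C^1$, locally away from $\mathcal Z$, to a smooth function $\Psi_\infty$.

Fix $r\le r_1$. Cutting off $\Psi_\infty-C\log r$ between $\rho=r$ and $\rho=r/2$ gives a smooth periodic function $\Phi$. It satisfies $\nabla\Phi=\nabla\Psi_\infty$ for $\rho\ge r$, and $|\nabla\Phi|\le K/r$ by Lemma 1(b). Equations (4), (10) and (11) give

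$$
y_k(t+\vartheta)-y_k(t)=\int_t^{t+\vartheta}\left[p-y-\nabla\Phi(x)\right]dt'+O(n_k/k)+o(1).\tag{25}
$$

Here $n_k$ counts the passages of radius $r$. The implied constant does not depend on $r$, because each passage lasts at most $Kr/k$.

Put $y_*=y(t)$, fix a large number $J$, and cut $[t,t+\vartheta]$ into pieces of duration $J/k$. On each piece, $x$ stays within $O(J\vartheta)+o(1)$ of a straight motion with velocity $ky_*$. This follows from Step 1 with an arbitrarily small radius $r'$, since the $O(J)$ passages of that radius add an error of only $O(Jr')$.

Along a straight motion in the direction $y_*$, the average of $\Pi_{y_*}\nabla\Phi$ tends to zero as $J\to\infty$, uniformly in the starting point. Indeed, Fourier modes whose wave vector is not orthogonal to $y_*$ average out. For any other nonzero wave vector, the orthogonal complement is rational and contains $y_*$, so $\Pi_{y_*}$ annihilates that wave vector.

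To count passages, let $1/\nu_r$ be the least length of a nonzero lattice vector within distance $4r$ of $\mathbb Ry_*$. Then $\nu_r\to\nu(y_*)$ as $r\to0$. For small $\vartheta$ and large $k$, the passages of a piece occur at lattice points within $2r$ of its straight segment. These points are at least $1/\nu_r$ apart. Each is visited at most $K$ times, because passages are at least $1/(Kk)$ apart. A piece therefore contains at most $K(1+J\nu_r)$ passages.

Now apply $\Pi_{y_*}$ to Eq. (25) and divide by $\vartheta$. Taking the limits $k\to\infty$, $\vartheta\to0$, $J\to\infty$ and $r\to0$, in this order, proves Eq. (24).

*Step 3: The boundary cannot be reached.* Put $\hat y=y/|y|$. Since $\Pi_y\hat y=\hat y$, Eq. (24) gives

$$
\left|\frac{d|y|}{dt}+|y|-p\cdot\hat y\right|\le\frac{|p|}8.
$$

Thus $|y|$ strictly increases near $3|p|/4$ and strictly decreases near $5|p|/4$. It cannot reach either value at $t=0$, and so $\angle(y(0),p)=\eta$.

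The derivative of a Lipschitz function vanishes almost everywhere on its zero set. Applying this to each rational subspace shows that $\dot y=\Pi_y\dot y$ for almost all $t$. At these times, either $\dot y$ is parallel to $y$ and $\Pi_y$ has rank one, or Eq. (24) gives $\dot y=\Pi_yp-y$. In both cases,

$$
\frac d{dt}(p\cdot\hat y)=\frac{|\Pi_yp|^2-(p\cdot\hat y)^2}{|y|}\ge0.
$$

The angle between $y$ and $p$ is therefore nonincreasing. It never exceeds $\eta$ and ends at $\eta$, so it is constant. Then $|\Pi_yp|=|p|\cos\eta$ for almost all $t$, which contradicts the choice of $\eta$. ∎

## VI. Comparison with the bound for fixed points

Consider two identical inverters with $E^d=1$, $Q^d=0$ and $P_1^d=-P_2^d=P$. At a fixed point, the voltages have a common value $E$, and Eq. (2) gives $P^2=2BE^2Q-Q^2$ with $Q=(1-E)/\chi$. For large $B$, fixed points therefore exist up to

$$
|P|\sim\sqrt{\frac{8B}{27\chi}}.
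$$

With the voltages frozen at one, the threshold for global synchronization also grows without bound. It is the pendulum threshold $|P|\sim(4/\pi)\sqrt{B/(2\tau\kappa)}$ [5, 6].

With voltage droop, Theorem 1 shows that reinforcement guarantees global synchronization for each value of $\tau\kappa$ exactly when

$$
\chi|P|\le\Gamma/\pi\approx0.7.
$$

This upper bound on the reactive droop gain does not contain $B$. In particular, a model with frozen voltages does not describe the strong-coupling limit at any fixed $\chi>0$.

Theorem 2 can be read in the same way. Equation (1) is unchanged if all droop gains are multiplied by a common factor and $B$, $P^d$ and $Q^d$ are divided by it. For identical inverters with $Q^d=0$ and $\sum_jP_j^d=0$, the grid thus slips for every $B$ once $\chi\|P^d\|_2$ and $\tau\kappa\|P^d\|_2$ exceed a number that depends only on $b_{j\ell}$ and $E^d$.

## VII. Conclusion and Discussion

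We asked whether reinforcing an islanded lossless grid of droop-controlled inverters removes desynchronized motion. Reinforcement always provides a stable fixed point. For sufficiently large loads, however, an open set of slipping trajectories remains at every coupling strength and for every topology. For two inverters, the constant $\Gamma$ determines exactly when reinforcement succeeds regardless of the scale of the active droop gains. For three or more inverters, no positive bound on the load gives such a guarantee.

Several restrictions apply. We have not evaluated $p_0$, $k_0$ or the coupling strengths required in Theorem 1, and we do not claim that the slipping trajectories are periodic. The analysis excludes losses, shunts and an infinite bus. The model also has no current limits, which real inverters would reach in the low-voltage regime described here.

Within the model of Refs. [1, 2], the results constrain the form of any global stability criterion. A lower bound on the coupling strength cannot suffice by itself, even if it depends on all other parameters. It must be accompanied by a restriction on the droop gains or the load that does not disappear as the lines become stronger.

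## References

[1] J. Schiffer, R. Ortega, A. Astolfi, J. Raisch, and T. Sezi, Conditions for stability of droop-controlled inverter-based microgrids, Automatica **50**, 2457 (2014).

[2] P. C. Böttcher, L. Rydin Gorjão, and D. Witthaut, Stability bounds of droop-controlled inverters in power grid networks, arXiv:2303.17032.

[3] J. Niehues, R. Delabays, A. Büttner, and F. Hellmann, Small-signal stability of power systems with voltage droop, arXiv:2411.10832.

[4] I. Bačić, J. Niehues, P. C. Böttcher, C. Dieball, L. Rydin Gorjão, A. Benigni, F. Hellmann, and D. Witthaut, A graph-theoretic view on the small-signal stability of inverter-based power grids, arXiv:2607.08260.

[5] F. Tricomi, Integrazione di un'equazione differenziale presentatasi in elettrotecnica, Ann. Scuola Norm. Sup. Pisa **2**, 1 (1933).

[6] S. H. Strogatz, *Nonlinear Dynamics and Chaos*, 2nd ed. (Westview Press, 2015), Sec. 8.5.

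[7] J. Schiffer, D. Efimov, and R. Ortega, Global synchronization analysis of droop-controlled microgrids: A multivariable cell structure approach, Automatica **109**, 108550 (2019).

[8] N. Barabanov, J. Schiffer, R. Ortega, and D. Efimov, Almost global attractivity of a synchronous generator connected to an infinite bus, in *Proc. 55th IEEE Conference on Decision and Control* (2016), pp. 4130–4135.

[9] M. Colombino, D. Groß, J.-S. Brouillon, and F. Dörfler, Global phase and magnitude synchronization of coupled oscillators with application to the control of grid-forming power inverters, arXiv:1710.00694.

[10] K. Schmietendorf, J. Peinke, R. Friedrich, and O. Kamps, Self-organized synchronization and voltage stability in networks of synchronous machines, Eur. Phys. J. Spec. Top. **223**, 2577 (2014).

[11] D. Pan, X. Wang, F. Liu, and R. Shi, Transient stability of voltage-source converters with grid-forming control: A design-oriented study, IEEE J. Emerg. Sel. Top. Power Electron. **8**, 1019 (2020).

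[12] C. De Persis and N. Monshizadeh, Bregman storage functions for microgrid control, arXiv:1510.05811.

[13] *NIST Digital Library of Mathematical Functions*, Chap. 12, Parabolic cylinder functions.

[14] R. McGehee, Triple collision in the collinear three-body problem, Invent. Math. **27**, 191 (1974).
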